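# Lower bounds for facility location problems with subadditive cost functions and closest assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Gabor and van Ommeren approximate the metric facility location problem with subadditive costs within a factor $2(1+\varepsilon)$. In their model a demand point may be sent to any open facility. We study what can be guaranteed if every demand point must use a closest open facility.

Under this requirement no factor below 2 is possible unless P = NP, even if all locations have the same soft capacity, queueing or inventory cost function. The factor 2 is attained for soft capacities with a common capacity and unit price. It is also attained for $M/M/k$ facilities with a common server price, if the waiting time bound is at least one third of the mean service time. For costs proportional to the load, the threshold is again exactly 2. For general subadditive costs, every factor below $1+2/\sqrt3>2.154$ is NP-hard, and $2+\sqrt2+\varepsilon$ is achievable.

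The worst-case ratio between the optima with and without the requirement is exactly 2 for concave costs, and lies between 2.154 and 2.314 for subadditive costs.

*MSC:* 68W25; 68Q17; 90B80

*Keywords:* Hardness of approximation; Subadditive functions; Closest assignment; Stochastic facility location; Multi server queues

## 1. Introduction

In many location problems the cost of a facility depends on the demand it receives, because servers or inventory must be bought for that demand. Pooling these resources does no harm, so the cost is subadditive. Gabor and van Ommeren [7] showed that this property leads to a $2(1+\varepsilon)$-approximation algorithm, and to a 2-approximation algorithm for a special class of cost functions.

Their model lets the planner direct each demand point to an arbitrary open facility. Customers of a walk-in clinic or an inspection station cannot be directed in this way. Much of the literature on location with queues therefore assumes that customers travel to the closest open facility (see [2,17] and the survey [4]). In this paper we ask whether the guarantees of [7] can be kept, or improved, by an algorithm whose solutions have this property.

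A *$\rho$-approximation algorithm* runs in polynomial time and returns a feasible solution of cost at most $\rho$ times the optimum. All transportation costs in this paper are metric.

In the uncapacitated facility location problem (UFLP), closest assignment is automatic. Guha and Khuller [8] proved a lower bound of $1.463\ldots$ on its approximation guarantee. After a long series of algorithms, among them [5,11,12], this bound has recently been matched [9,16]. With directed assignment, concave costs reduce to the UFLP with an arbitrarily small loss [13]. Mahdian et al. [14] obtained the factor 2 for soft capacities by replacing a step function with a linear one, and [7] builds on that result.

Much less is known about worst-case guarantees under closest assignment. Armon [1] gave a constant factor algorithm for a min–max problem with lower bounds on the loads. For the total cost objective of [7], we know of no earlier approximation algorithm, and of no lower bound beyond the 1.463 inherited from the UFLP.

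The rest of the paper is arranged as follows. Section 2 defines the problem and gives three examples. Section 3 proves three lower bounds, all for closest assignment and assuming P ≠ NP:

- the bound 2 for each of the three examples, even with identical locations;
- the bound 2 for costs proportional to the load, where the directed problem is trivial;
- the bound $1+2/\sqrt3$ for soft capacities with location-dependent prices.

The example behind the last bound also gives an unconditional statement. For small $\varepsilon$, there need not *exist* a closest assignment whose cost is within the factor $2(1+\varepsilon)$ of the directed optimum. So the theorem of [7] cannot be strengthened to produce one.

Section 4 shows that the second bound is tight. It shows the same for the first bound in the case of soft capacities, and of queues whose waiting time bound is at least one third of the mean service time. It also bounds how much closest assignment can raise the optimum, and gives constant factor algorithms for concave and for subadditive costs. We end with the questions that remain open.

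## 2. The facility location problem with subadditive costs and closest assignment

We are given a set $D$ of demand points with demands $r_j>0$, a set $F$ of locations, and a metric $c$ on $F\cup D$. Distinct points may be at distance zero. Each location $i$ has a non-decreasing, subadditive cost function $v_i$ with $v_i(0)=0$. For the algorithms we assume that $v_i$ can be evaluated in polynomial time. We write $r(D)=\sum_{j\in D}r_j$.

A *solution* is a map $\sigma:D\to F$. The locations in $\sigma(D)$ are *open*, and the *load* of $i$ is $d_i=\sum_{j:\sigma(j)=i}r_j$. The cost of $\sigma$ is the sum of

$$cost_f(\sigma)=\sum_{i\in F}v_i(d_i)\qquad\text{and}\qquad cost_c(\sigma)=\sum_{j\in D}r_jc_{\sigma(j)j}.$$

We call $\sigma$ a *closest solution* if $c_{\sigma(j)j}\le c_{ij}$ for every $j$ and every open $i$. The *closest assignment problem* (CAP) asks for a closest solution of minimum cost. The *directed problem*, studied in [7], minimizes over all solutions. We denote the two optima by $OPT$ and $OPT_{dir}$. The *price of closest assignment* for a class of instances is the supremum of $OPT/OPT_{dir}$ over that class.

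**Definition 1.** Let $\alpha,\beta\ge1$. An $(\alpha,\beta)$-approximation algorithm for the CAP finds in polynomial time a closest solution whose cost is at most $\alpha\,cost_f(\sigma)+\beta\,cost_c(\sigma)$ for every closest solution $\sigma$.

**Remark 2.** A $\rho$-approximation algorithm is the same as a $(\rho,\rho)$-approximation algorithm. Our results do not depend on who breaks ties. The final instances in the lower bounds have no ties, and the upper bounds hold however the demand points choose among the closest selected facilities.

### 2.1. Examples

In the examples, $v_i(d)=f_i+p_i\,g(d)$ for $d>0$. Here $f_i$ is a fixed cost, $g(d)$ is the number of resource units needed for demand $d$, and $p_i$ is the *price* of a unit. We put $g(0)=0$. The last two examples, and the proofs that they are subadditive, are from [7].

*Soft capacities.* Each unit serves demand 1, so $g(d)=\lceil d\rceil$.

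*Exponential servers.* Let $W(d,k)$ be the expected time spent in the queue of an $M/M/k$ system with arrival rate $d$ and mean service time 1. It is infinite if $d\ge k$. For rational $\tau>0$, take $g(d)=N_\tau(d)=\min\{k\mid W(d,k)\le\tau\}$.

*Periodically replenished inventory.* Let $Y$ be Poisson distributed with mean $d$, and let $\pi\in(0,1)$ be a rational bound on the fraction of lost requests. Take $g(d)=\min\{n\in\mathbb N\mid E(\max\{0,Y-n\})\le\pi d\}$.

All three functions satisfy the following condition.

**Condition 3.** There is an $s>0$ such that $g(d)=1$ for $0<d\le s$ and $g(d)\ge2$ for $d>s$. The number $s$ can be computed to within $\eta$ in time polynomial in $1/\eta$.

In the first example $s=1$, and in the second $s=\tau/(1+\tau)$. In the third, $s$ is the unique positive solution of $(1-e^{-s})/s=1-\pi$.

## 3. Lower bounds

Our reductions start from the gap version of set cover.

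**Theorem 4** (*Bellare et al. [3]*). *Fix an integer $K\ge1$. Given a family $\mathcal A$ of sets with union $U$ and an integer $1\le k\le|\mathcal A|$, it is NP-hard to distinguish between the following cases:*

- YES: *at most $k$ sets of $\mathcal A$ cover $U$;*
- NO: *every cover of $U$ has more than $Kk$ sets.*

It is convenient to describe instances by preference lists, as in [10]. In a *ranked instance*, each demand point has a linear order of $F$ in which nearer locations precede farther ones. In a *ranked solution*, each demand point uses the first open location in its order. Any nonempty set of locations yields a ranked solution, by sending each demand point to its first choice in that set. Where we specify only part of an order, the rest is arbitrary, subject to the distances.

A standard perturbation removes the orders.

**Lemma 5.** *For every ranked instance and every rational $\delta>0$, one can compute in polynomial time a metric $c'$ with $c\le c'\le c+2\delta$ whose closest solutions are exactly the ranked solutions.*

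**Proof.** If $i$ has position $m$ in the order of $j$, add $\delta(1+m/|F|)$ to $c_{ij}$. Add $\delta$ to the distance of every other pair of distinct points. The added terms lie in $[\delta,2\delta]$, so they satisfy the triangle inequality, and $c'$ is a metric. The distances $c'_{ij}$ increase strictly along the order of $j$. □

In a ranked instance, a demand point may be split into copies with the same position and the same order. The copies use the same facility, so no cost changes. We use this to make all demands equal.

### 3.1. Identical locations

The first construction fills many facilities to the end of the first step of $g$. A single uncovered element then pushes all of them onto the second step.

**Theorem 6.** *Let $g$ be a fixed cost function satisfying Condition 3, and let $\alpha<2$. Unless* P = NP*, there is no $\beta$ for which the CAP has an $(\alpha,\beta)$-approximation algorithm, even if $v_i=g$ for all $i$ and all demands are equal.*

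**Proof.** Choose $K$ with $(2-\alpha)K>\alpha+2\beta$, and take an instance of Theorem 4. Fix a rational $L\ge4/s$ and put

$$H=Kk,\qquad \eta=\frac1{LH|U|}.$$

Compute a multiple $R$ of $\eta$ with $s-2\eta<R\le s$. Since $2\eta\le2/L\le s/2$, we have $R\ge s/2$ and $RL\ge2$.

The metric is that of a star with $H$ edges of length $L$. At its centre there is one location for each set of $\mathcal A$. At each leaf $h$ there is a location and a demand point with demand $R$. For each leaf $h$ and each $e\in U$, there is a small demand point $(h,e)$ with demand $2\eta$ at the midpoint of the edge to $h$. This point ranks first the sets containing $e$, and then $h$. The small points have total demand $2/L\le s$.

In the YES case, select all leaves and a cover of size at most $k$. All small points go to the centre, so every load is at most $s$. This ranked solution has $cost_f\le H+k$ and $cost_c=1$.

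In the NO case, consider any ranked solution. Charge to each leaf $h$ its facility cost and the transportation cost of the demand point at $h$. A closed leaf is charged at least $RL\ge2$. An open leaf serves its own demand point and is charged at least 1. There are two possibilities.

- The open locations at the centre cover $U$. Then there are more than $H$ of them, and each costs at least 1. Together with the charges, the cost is at least $2H$.
- Some element $e$ is uncovered. Then each open leaf $h$ also serves $(h,e)$ and has load at least $R+2\eta>s$. Every leaf is charged at least 2, so the cost is again at least $2H$.

Split the demand points into polynomially many copies of demand $\eta$, and apply Lemma 5 with $2\delta r(D)\le1$. In the YES case, an $(\alpha,\beta)$-approximation algorithm returns cost at most $\alpha(K+1)k+2\beta<2Kk=2H$. It therefore distinguishes the two cases. □

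### 3.2. From examples to hardness

We now let the prices depend on the location. A *$g$-instance* is an instance with $v_i=p_i\,g$, where the rational prices $p_i\ge0$ are part of the input.

Suppose that a ranked $g$-instance has a distinguished location $z$ with $p_z=0$. Its *reference solution* $\sigma^*$ sends $j$ to $z$ if $z$ is among the locations nearest to $j$. Otherwise it sends $j$ to the first location in its order. Thus $\sigma^*$ is the solution that results if all locations are available and $z$ wins every tie.

The next lemma turns a gap between $\sigma^*$ and the ranked solutions into a hardness result. We add a copy of $z$ that does win every tie, and make it affordable only in the YES case.

**Lemma 7.** *Let $g$ be non-decreasing and subadditive, with $g(0)=0$ and $g(d)\ge d$. Let $\mathbf I$ be a fixed ranked $g$-instance with rational data and reference solution $\sigma^*$. Suppose that every ranked solution of $\mathbf I$ costs at least $Z$, a positive rational.*

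(i) *The price of closest assignment for $g$-instances is at least $Z/cost(\sigma^*)$.*

(ii) *If $\alpha\,cost_f(\sigma^*)+\beta\,cost_c(\sigma^*)<Z$, then the CAP has no $(\alpha,\beta)$-approximation algorithm for $g$-instances with equal demands, unless* P = NP.

**Proof.** (i) The instance given by Lemma 5 has $OPT\ge Z$ and $OPT_{dir}\le cost(\sigma^*)+2\delta r(D)$. Let $\delta\to0$.

(ii) Call the locations and demand points of $\mathbf I$ *old*, and let $r(D)$ be their total demand. Choose the following constants, in this order:

- a rational $\varepsilon>0$ with $\alpha(cost_f(\sigma^*)+2\varepsilon)+\beta(cost_c(\sigma^*)+\varepsilon)<Z$;
- a rational $p'>0$ with $p'g(r(D))\le\varepsilon$;
- integers $R\ge Z/p'$ and $K\ge2Zg(1)/\varepsilon$.

Take an instance of Theorem 4 and put $Q=R|U|$. At the position of $z$, add:

- a location $z'$ with price $p'$;
- for each $A\in\mathcal A$, a *set location* $A$ with price $Z/(KkQ)$;
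- for each $e\in U$, a demand point $e$ with demand $R$, which ranks first the sets containing $e$ and then $z'$;
- for each $A\in\mathcal A$, a demand point $q_A$ with demand $Q$, which ranks first $A$ and then $z$.

An old demand point $j$ keeps its order on the old locations. It places $z'$ in front of all other locations at distance $c_{zj}$, and it places the set locations immediately after $z$.

In the YES case, select all old locations, $z'$, and a cover of size at most $k$. The old demand points follow $\sigma^*$, with $z'$ in place of $z$. Each $e$ goes to a set of the cover, and each $q_A$ goes to $A$ or to $z$. Hence $z'$ costs at most $\varepsilon$. Each set of the cover has load at most $2Q$, so by subadditivity these sets together cost at most

$$k\cdot\frac Z{KkQ}\cdot2Q\,g(1)\le\varepsilon .$$

This ranked solution has facility cost at most $cost_f(\sigma^*)+2\varepsilon$ and transportation cost $cost_c(\sigma^*)$.

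In the NO case, we show that every ranked solution costs at least $Z$.

Suppose first that $z'$ is open. If it serves some $e\in U$, it costs at least $p'R\ge Z$. Otherwise each $e$ is served by a set containing it, so more than $Kk$ set locations are open. Each open $A$ serves $q_A$ and costs at least $Z/(Kk)$. The total is again at least $Z$.

Suppose now that $z'$ is closed. Let $S$ consist of the open old locations, together with $z$ if some set location is open. Delete the new demand points, and move to $z$ every old demand point that uses a set location. Since $p_z=0$, the cost does not increase. The set locations immediately follow $z$ in the order of each old demand point, so each of these points now uses its first choice in $S$. We have obtained a ranked solution of $\mathbf I$, which costs at least $Z$.

All demands are multiples of one fixed rational and have size $O(|U|)$. We can therefore split them into polynomially many equal demands. Finally, apply Lemma 5 with $\delta$ so small that the transportation cost of any solution rises by at most $\varepsilon$. An $(\alpha,\beta)$-approximation algorithm returns cost below $Z$ exactly in the YES case. □

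### 3.3. Costs proportional to the load

In this section $g(d)=d$. A demand point $j$ served by $i$ then pays $p_i+c_{ij}$ per unit, and the cost of a solution is the sum of these payments. In the following example, what a facility saves for the demand below it in a tree is lost on the demand it attracts from above.

Fix $n\ge2$ and build a rooted tree $T$. The root $o$ has *level* $n$. A node of level $\ell$ has $\ell-1$ children, with levels $1,\dots,\ell-1$. Write $\ell_x$ for the level of $x$, write $T_x$ for the subtree rooted at $x$, and put $h_x=2^{\mathrm{depth}(x)}$, so that $h_o=1$.

The edges from $x$ to its children have length $h_x$. An extra vertex $z$ is joined to $o$ by an edge of length 1. We use the shortest path metric, in which $c_{zx}=h_x$.

Every node of $T$ carries a demand point. The locations are $z$ and the nodes other than $o$. We set $r_o=1$ and $p_z=0$, and for a child $y$ of $x$,

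$$r_y=\frac{r_x}{n+\ell_y-2},\qquad p_y=\frac{h_y\ell_y}{n}.$$

Among the locations at distance exactly $h_x$, the demand point $x$ ranks its children first, by decreasing level.

**Lemma 8.** *In this instance $cost_f(\sigma^*)=cost_c(\sigma^*)=1$, and every ranked solution costs at least $4-2/n$.*

**Proof.** Put $Z_x=\sum_{y\in T_x}r_yh_y$, and for $x\ne o$ put $P_x=\sum_{y\in T_x}r_yp_y$. We claim that

$$Z_y-P_y=\frac{2r_xh_x}{n}\qquad\text{for every child }y\text{ of }x. \tag{1}$$

Indeed, by induction on the level, applied to the $\ell_y-1$ children of $y$,

$$Z_y-P_y=r_yh_y\Big(1-\frac{\ell_y}n\Big)+(\ell_y-1)\frac{2r_yh_y}n=\frac{r_yh_y(n+\ell_y-2)}n=\frac{2r_xh_x}n .$$

The ratio $Z_x/(r_xh_x)$ depends only on the level $\ell$ of $x$. Call it $b_\ell$. Then $b_\ell=1+\sum_{m<\ell}2b_m/(n+m-2)$. Hence $b_1=1$ and $b_{\ell+1}=b_\ell(n+\ell)/(n+\ell-2)$, which gives

$$Z_o=b_n=\frac{(2n-2)(2n-1)}{(n-1)n}=4-\frac2n .$$

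The reference solution sends $o$ to $z$ and serves every other node at its own location. Thus $cost_c(\sigma^*)=1$. By (1), applied to the $n-1$ children of $o$, we get $cost_f(\sigma^*)=(Z_o-1)-2(n-1)/n=1$.

For the lower bound we use the following property of the metric:

$$c_{ix}\ge h_x\quad\text{for every location }i\text{ that is neither }x\text{ nor an ancestor of }x\text{ in }T. \tag{2}$$

This is clear for $i=z$. Otherwise, the lowest common ancestor $w$ of $i$ and $x$ differs from $i$. Then $h_i\ge2h_w$, and $c_{ix}=h_x+h_i-2h_w\ge h_x$.

Fix a ranked solution, and let $\Pi_x$ be the total payment of the demand points in $T_x$.

(a) *For $x\neq o$ we have $\Pi_x\ge P_x$.*

It suffices to show that each $y\ne o$ pays at least $p_y$ per unit. Let $i$ serve $y$. If $i$ is $y$ or an ancestor of $y$, then $\ell_i\ge\ell_y$, and the payment is $h_i\ell_i/n+(h_y-h_i)\ge h_y\ell_y/n=p_y$. Otherwise the payment is at least $h_y\ge p_y$, by (2).

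(b) *If no facility is open at $x$ or at an ancestor of $x$, then $\Pi_x\ge Z_x$.*

We use induction on the level. Let $m$ be the highest level of an open child of $x$, with $m=0$ if no child is open. By (2), every open location is at distance at least $h_x$ from $x$. If $m>0$, the order of $x$ therefore sends it to its child of level $m$. In either case $x$ pays at least $h_x+2h_xm/n$ per unit.

A child $y$ of level above $m$ is closed, so $\Pi_y\ge Z_y$ by induction. Each of the other $m$ children satisfies $\Pi_y\ge Z_y-2r_xh_x/n$, by (a) and (1). Summing,

$$\Pi_x\ge r_xh_x+\frac{2r_xh_xm}n+\sum_{y\text{ child of }x}Z_y-m\,\frac{2r_xh_x}n=Z_x .$$

There is no location at the root, so (b) gives $\Pi_o\ge Z_o=4-2/n$. □

Lemmas 7 and 8, with $n$ large, give the next theorem.

**Theorem 9.** *For cost functions $v_i(d)=p_id$, the price of closest assignment is at least 2. Unless* P = NP*, the CAP with such costs has no $(\alpha,\beta)$-approximation algorithm with $\alpha+\beta<4$, even for equal demands. In particular, it has no $\rho$-approximation algorithm with $\rho<2$.*

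Thus the $(1,2)$-approximation algorithm for linear costs, on which [7] rests, has no counterpart for the CAP unless P = NP.

### 3.4. A lower bound above 2

Theorem 6 uses the jumps of the cost function, and Theorem 9 uses differences in price. We now combine the two effects.

Let $M>n\ge1$ be integers. Let $g$ be an integer-valued, non-decreasing, subadditive function with

$$g(0)=0,\qquad g(d)\ge d,\qquad g(1-M^{-2})=1. \tag{3}$$

These assumptions hold for $g(d)=\lceil d\rceil$, and for $g=N_\tau$ if $\tau\ge M^2$.

Take a star with leaves $0,1,\dots,n$ and edges of length $M/2$. The locations are the leaves. Leaf $i$ has price $p_i=i$, and $z$ is leaf 0. The demand points are:

- one point with demand $1-M^{-2}$ at each leaf $i\ge1$;
- one large point with demand $M-n$ at the centre;
- small points $e_1,\dots,e_n$ with demand $1/M$ each, also at the centre.

Every demand point breaks ties in favour of the higher index, except that $e_i$ ranks leaf $i$ first.

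**Lemma 10.** *In this instance $cost_f(\sigma^*)=n(n+1)/2$ and $cost_c(\sigma^*)=(M(M-n)+n)/2$. Every ranked solution costs at least $M(M+n)/2-1$.*

**Proof.** The reference solution serves each leaf point at its own leaf and sends the points at the centre to leaf 0. This gives the two stated costs.

Consider a ranked solution. Let $m$ be the highest open leaf, and let $C$ be the set of closed leaves in $\{1,\dots,n\}$. The large point and the points at the leaves in $C$ all go to $m$. Since $|C|<M$, the transportation cost is at least

$$(M-n)\frac M2+|C|\Big(M-\frac1M\Big)\ge(M-n)\frac M2+|C|M-1 .$$

An open leaf $i$ with $1\le i<m$ serves its own point and $e_i$. Its load exceeds 1, so it costs at least $2i$.

If $m\ge1$, then $|C|+1\le n<M$, and the load of $m$ is at least

$$(M-n)+(|C|+1)(1-M^{-2})+M^{-1}>M-n+|C|+1 .$$

By (3) and integrality, leaf $m$ costs at least $m(M-n+|C|+2)$. This bound is trivially true for $m=0$ as well. The total cost is therefore at least

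$$(M-n)\Big(\frac M2+m\Big)+\sum_{i\text{ open}}2i+|C|(M+m)-1 .$$

The set $C$ contains $m+1,\dots,n$. Each other $i\in C$ contributes $M+m\ge2i$. Hence the cost is at least

$$(M-n)\Big(\frac M2+m\Big)+m(m+1)+(n-m)(M+m)-1=\frac{M(M+n)}2+m-1.\qquad\square$$

**Theorem 11.** *Consider cost functions $v_i(d)=p_i\lceil d\rceil$.*

(a) *The price of closest assignment is at least $1+2/\sqrt3$.*

(b) *Suppose that $\alpha t^2+\beta(1-t)<1+t$ for some $t\in(0,1)$. Unless* P = NP*, the CAP has no $(\alpha,\beta)$-approximation algorithm, even for equal demands. This excludes every $\rho$-approximation algorithm with $\rho<1+2/\sqrt3$, and every $(2,\beta)$-approximation algorithm with $\beta<3$.*

(c) *For each pair $(\alpha,\beta)$ as in* (b) *and each sufficiently large $\tau$, the same hardness holds for the cost functions $v_i=p_iN_\tau$.*

**Proof.** Let $M\to\infty$ with $n/M\to t$. After division by $M^2/2$, the three quantities in Lemma 10 tend to $t^2$, $1-t$ and $1+t$. For $t=\sqrt3-1$,

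$$\frac{1+t}{t^2+1-t}=\frac{\sqrt3}{6-3\sqrt3}=1+\frac2{\sqrt3}.$$

Parts (a) and (b) now follow from Lemma 7. For the last assertion of (b), use $1+t-2t^2=(1-t)(1+2t)$ and take $t$ close to 1. For (c), fix $M$ and $n$ as required for (b), and take $\tau\ge M^2$. □

**Remark 12.** (a) The ratio exceeds 2 on instances of moderate size. For $M=100$ and $n=73$, the reference solution costs 4087.5 and every ranked solution costs at least 8649.

(b) The zero price is not essential. Giving $z$ a sufficiently small positive price preserves all lower bounds on the cost. It changes the cost of the solutions we exhibit by an arbitrarily small amount.

## 4. Approximation algorithms

We now examine how close the lower bounds are to the truth. All guarantees in this section are proved against $OPT_{dir}$, so they also hold against $OPT$. We use two known results on directed problems, both valid for arbitrary demands.

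**Theorem 13.**

(a) (*Mahdian et al. [14], based on [11]; see [7, Theorem 7 and Lemma 20].*) *Suppose that $v_i(d)=f_i+a_id$ for $d>0$. One can find in polynomial time a solution of cost at most $cost_f(\sigma)+2\,cost_c(\sigma)$ for every solution $\sigma$.*

(b) (*Byrka and Aardal [5]; see [6, Corollary 3 and Section 4].*) *For every $\gamma\ge1.6774$, the UFLP has a randomized polynomial time algorithm with expected cost at most $\gamma\,cost_f(\sigma)+(1+2e^{-\gamma})\,cost_c(\sigma)$ for every solution $\sigma$.*

### 4.1. A 2-approximation algorithm for a common slope

The linearization of [7,14] already gives a closest solution when the same slope can be used at every location.

**Condition 14.** Rationals $a\ge0$ and $b_i\ge0$ are given such that $v_i(d)\le b_i+ad\le2v_i(d)$ for all $i\in F$ and $d>0$.

The condition holds for $v_i(d)=f_i+p\lceil d\rceil$, because $\lceil d\rceil\le1+d\le2\lceil d\rceil$. By Lemma 21 (see Appendix), it also holds for $v_i(d)=f_i+pN_\tau(d)$ if $\tau\ge1/3$.

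**Theorem 15.** *Under Condition 14 the CAP has a 2-approximation algorithm. Unless* P = NP*, this factor is optimal for the costs $f_i+p\lceil d\rceil$, and for the costs $f_i+pN_\tau(d)$ with any fixed $\tau\ge1/3$.*

**Proof.** Apply Theorem 13(a) to the costs $b_i+ad$. Measured in these costs, the result costs at most $2\,OPT_{dir}$. Move every demand point to a closest open facility. The linear terms always sum to $a\,r(D)$, so the cost does not increase. Returning to the functions $v_i$ does not increase it either. Optimality follows from Theorem 6. □

### 4.2. The price of closest assignment

When the slopes differ, an expensive facility can attract demand that was meant for a cheap one. We therefore close facilities that are expensive relative to their distance from a cheaper one. The rule uses the classical Lipschitz envelope of a function [15]. As in several algorithms for the UFLP, such as [12], we then average over a parameter.

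A *type* is a triple $t=(i_t,f_t,a_t)$ with $i_t\in F$ and $f_t,a_t\ge0$, such that $v_{i_t}(d)\le f_t+a_td$ for all $d>0$. We regard $t$ as a point at the position of $i_t$. Monotonicity and subadditivity give $v_i(d)\le\lceil d/u\rceil v_i(u)$. Hence, as in [7],

$$\big(i,\ v_i(u),\ v_i(u)/u\big)\ \text{ is a type for every }u>0. \tag{4}$$

Let $S$ be a finite nonempty set of types. For a point $x$ and for $\theta\ge0$, define

$$\phi_x(\theta)=\min_{t\in S}\,(a_t+\theta c_{tx}),\qquad S_\theta=\{t\in S\mid a_t=\phi_t(\theta)\}.$$

The set $S_\theta$ contains the types of minimum slope, so it is nonempty. Among the types of $S_\theta$ closest to $j$, let $\kappa(j)$ be one of maximum slope. Put

$$\Psi(\theta)=\sum_{t\in S_\theta}f_t+\sum_{j\in D}r_j\big(a_{\kappa(j)}+c_{\kappa(j)j}\big).$$

**Lemma 16.**

(a) *If each demand point uses any closest location of $S_\theta$, the cost is at most $\Psi(\theta)$.*

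(b) *If $t$ attains the minimum in $\phi_j(\theta)$, then*

$$c_{\kappa(j)j}\le c_{tj}\qquad\text{and}\qquad a_{\kappa(j)}\le\phi_j(\theta)+\theta c_{tj}.$$

*Moreover, $c_{tj}=\phi_j'(\theta)$ for all but finitely many $\theta$.*

(c) *A value $\theta\ge0$ minimizing $\Psi$ can be found in polynomial time.*

**Proof.** (a) At each location that is used, bound the cost function by one type of $S_\theta$ situated there. The slope charged to $j$ is then at most $a_{\kappa(j)}$.

(b) Suppose that $t\notin S_\theta$. Then $a_{t'}+\theta c_{t't}<a_t$ for some $t'\in S$. The triangle inequality gives $a_{t'}+\theta c_{t'j}<a_t+\theta c_{tj}$, a contradiction. So $t\in S_\theta$, and $c_{\kappa(j)j}\le c_{tj}$. Since $\kappa(j)\in S_\theta$,

$$a_{\kappa(j)}\le a_t+\theta c_{t\kappa(j)}\le a_t+\theta c_{tj}+\theta c_{\kappa(j)j}\le\phi_j(\theta)+\theta c_{tj}.$$

The last assertion holds because $\phi_j$ is the minimum of finitely many linear functions.

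(c) We have $t\in S_\theta$ if and only if $a_t-a_{t'}\le\theta c_{tt'}$ for all $t'\in S$. It is therefore enough to try $\theta=0$ and the positive values $(a_t-a_{t'})/c_{tt'}$ with $c_{tt'}>0$. □

**Lemma 17.** *Given $S$, one can find in polynomial time a closest solution whose cost is, for every $B>0$, at most*

$$\sum_{t\in S}f_t+\sum_{j\in D}r_j\min_{t\in S}\Big\{\Big(1+\frac1B\Big)a_t+(1+B)\,c_{tj}\Big\}. \tag{5}$$

**Proof.** By Lemma 16(b), for all but finitely many $\theta$,

$$a_{\kappa(j)}+c_{\kappa(j)j}\le\phi_j(\theta)+(1+\theta)\phi_j'(\theta)=\frac{d}{d\theta}\big[(1+\theta)\phi_j(\theta)\big].$$

Since $\phi_j(0)\ge0$, the average of the right-hand side over $[0,B]$ is at most $(1+B)\phi_j(B)/B$. This equals the minimum that appears in (5). Hence the average of $\Psi$ over $[0,B]$ is at most (5). Now apply Lemma 16(a) and (c). □

**Theorem 18.** *For non-decreasing concave cost functions, the price of closest assignment is exactly 2. For cost functions $v_i(d)=p_id$, the CAP has a 2-approximation algorithm, and this factor is optimal unless* P = NP.

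**Proof.** Take an optimal directed solution. For each open $i$, a supporting line of the concave function $v_i$ at the load $d_i$ gives a type $(i,f_i,a_i)$ with $f_i+a_id_i=v_i(d_i)$. For these types and $B=1$, expression (5) is at most $2\,OPT_{dir}$.

If $v_i(d)=p_id$, use all types $(i,0,p_i)$. For $B=1$, expression (5) then equals $2\,OPT_{dir}$. Theorem 9 supplies both lower bounds. □

For subadditive costs we must also account for the fixed costs saved by closing facilities. This leads to a different distribution of $\theta$.

**Theorem 19.** *For non-decreasing subadditive cost functions, the price of closest assignment is at least $1+2/\sqrt3>2.154$ and at most $2e^2/(e^2-1)<2.314$.*

**Proof.** The lower bound is Theorem 11(a).

Let $\sigma$ be any solution. For each open $i$, take the type (4) with $u=d_i$, and identify it with $i$. Let $S$ be the set of these types. Put

$$w_j=a_{\sigma(j)}+c_{\sigma(j)j},\qquad \Delta_j=w_j-\phi_j(1)\ge0 .$$

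Since $f_i=a_id_i=v_i(d_i)$, we have $cost(\sigma)=\sum_jr_jw_j$. For the same reason,

$$\Psi(\theta)=\sum_{j\in D}r_j\big(\chi_j\,a_{\sigma(j)}+c_{\kappa(j)j}+a_{\kappa(j)}\big),$$

where $\chi_j=1$ if $\sigma(j)\in S_\theta$ and $\chi_j=0$ otherwise.

Let $t$ attain the minimum in $\phi_j(\theta)$. We claim that

$$\chi_j\,a_{\sigma(j)}+c_{\kappa(j)j}\le a_t+c_{tj}+\Delta_j .$$

If $\chi_j=0$, this follows from $c_{\kappa(j)j}\le c_{tj}$. If $\chi_j=1$, then $c_{\kappa(j)j}\le c_{\sigma(j)j}$, so the left-hand side is at most $w_j=\phi_j(1)+\Delta_j\le a_t+c_{tj}+\Delta_j$.

Lemma 16(b) also gives $a_{\kappa(j)}\le\phi_j(\theta)+\theta c_{tj}=2\phi_j(\theta)-a_t$. Adding the two inequalities, we find that for all but finitely many $\theta$,

$$\Psi(\theta)\le\sum_{j\in D}r_j\big(2\phi_j(\theta)+\phi_j'(\theta)+\Delta_j\big).$$

Average over $[0,1]$ with density $2e^{2\theta}/(e^2-1)$. The function $e^{2\theta}(2\phi_j+\phi_j')$ is the derivative of $e^{2\theta}\phi_j$, so the average of $\Psi$ is at most

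$$\sum_{j\in D}r_j\Big(\frac{2e^2}{e^2-1}\,\phi_j(1)+\Delta_j\Big)\le\frac{2e^2}{e^2-1}\,cost(\sigma).$$

Lemma 16(a) completes the proof. □

### 4.3. Algorithms for general cost functions

**Theorem 20.**

(a) *For every $\varepsilon>0$, the CAP with non-decreasing subadditive costs has a $(2+\sqrt2+\varepsilon)$-approximation algorithm.*

(b) *The CAP with non-decreasing concave costs has a randomized polynomial time algorithm with expected cost at most $2.38\,OPT$.*

**Proof.** For a small rational $\eta>0$, let $u_\ell=(1+\eta)^\ell\min_jr_j$. Only polynomially many indices $\ell\ge0$ satisfy $u_\ell\le r(D)$. Every positive load lies in $[u_\ell,u_{\ell+1}]$ for one of them. Let $\sigma$ be an optimal directed solution, with loads $d_i$.

(a) Fix a rational $B>0$, and take the types (4) for all $i$ and all these $u_\ell$. Form a directed instance with one location for each type $t$, with cost function $f_t+(1+1/B)a_td$ and with distances $(1+B)c$.

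If $d_i\in[u_\ell,u_{\ell+1}]$, the corresponding type satisfies $f_t\le v_i(d_i)$ and $a_td_i\le(1+\eta)v_i(d_i)$. Theorem 13(a) therefore yields a set $S$ of types for which (5) is at most

$$\Big(1+(1+\eta)\Big(1+\frac1B\Big)\Big)cost_f(\sigma)+2(1+B)\,cost_c(\sigma).$$

Both coefficients tend to $2+\sqrt2$ as $B\to1/\sqrt2$ and $\eta\to0$. Apply Lemma 17.

(b) Let $\lambda$ be the linear function that agrees with $v_i$ at $u_\ell$ and $u_{\ell+1}$. By concavity, $\lambda\ge v_i$ outside $[u_\ell,u_{\ell+1}]$. Inside this interval,

$$\lambda(d)\le v_i(d)\le(1+\eta)v_i(u_\ell)\le(1+\eta)\lambda(d).$$

Thus $(1+\eta)\lambda$ defines a type, and on the interval it is at most $(1+\eta)v_i$.

Form a UFLP instance on all these types, with opening costs $f_t$ and unit transportation costs $2(a_t+c_{tj})$. These costs are metric: attach each type to its location by an edge of length $a_t$, and double all distances.

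Apply Theorem 13(b) with $\gamma=2.375$, for which $2(1+2e^{-\gamma})<\gamma$. For the resulting set $S$ and $B=1$, the expectation of (5) is at most $\gamma(1+\eta)\,cost(\sigma)$. Take $\eta=1/500$ and apply Lemma 17. □

## 5. Conclusions

We have studied the subadditive facility location problem of [7] when every demand point uses a closest open facility. Assuming P ≠ NP, the best approximation guarantee is exactly 2 in three cases: soft capacities with a common capacity and price, exponential servers with a common price and $\tau\ge1/3$, and costs proportional to the load. When jumps and price differences occur together, the factor 2 can no longer be reached.

Three gaps remain. For general subadditive costs, the approximation threshold lies between $1+2/\sqrt3$ and $2+\sqrt2$. The price of closest assignment for these costs lies between $1+2/\sqrt3$ and $2e^2/(e^2-1)$. For concave costs the price is exactly 2, but our algorithm gives only 2.38. Our hardness proofs use closest assignment in an essential way and give no new lower bound for the directed problem.

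## Appendix A

Here we verify Condition 14 for facilities with exponential servers.

**Lemma 21.** *Let $\tau\ge1/3$, $s=\tau/(1+\tau)$ and $\mu=\min\{2,1/s\}$. Then for all $d>0$,*

$$N_\tau(d)\le2+\mu(d-s)\le2N_\tau(d).$$

**Proof.** For $d<m$, the standard formula for the $M/M/m$ queue is $W(d,m)=P/(m-d)$, where $P$ is the stationary probability that all servers are busy. The expected number of busy servers is $d$, so $mP\le d$. The expected number of idle servers is $m-d$, so $1-P\le m-d$. Therefore

$$\frac1{m-d}-1\le W(d,m)\le\frac d{m(m-d)}. \tag{6}$$

Let $k=N_\tau(d)$. The left inequality in (6) gives $k-d\ge1/(1+\tau)=1-s$. Hence $2+\mu(d-s)\le2+\mu(k-1)\le2k$.

For the other inequality, we first show that $m$ servers suffice whenever $d\le s+(m-1)/\mu$. This endpoint is less than $m$, and the upper bound in (6) increases with $d$. So it is enough to check that this bound is at most $\tau=s/(1-s)$ at the endpoint.

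If $\mu=1/s$, the endpoint is $ms$, and the bound equals $\tau/m$. Otherwise $\mu=2$ and $1/4\le s\le1/2$. The bound then equals $(m-1+2s)/(m(m+1-2s))$, and

$$sm(m+1-2s)-(1-s)(m-1+2s)=(m-1)\big(s(m+3)-2s^2-1\big)\ge0 .$$

The last inequality is trivial for $m=1$. For $m\ge2$ it follows from $5s-2s^2\ge4s\ge1$.

Now if $k=1$, then $2+\mu(d-s)\ge2-\mu s\ge1$. If $k\ge2$, then $k-1$ servers do not suffice, so $d>s+(k-2)/\mu$, and hence $2+\mu(d-s)>k$. □

Condition 14 for $v_i(d)=f_i+pN_\tau(d)$ follows with $a=p\mu$ and $b_i=f_i+p(2-\mu s)$.

## References

[1] A. Armon, On min–max $r$-gatherings, Theoret. Comput. Sci. 412 (2011) 573–582.

[2] O. Baron, O. Berman, D. Krass, Facility location with stochastic demand and constraints on waiting time, Manufacturing Service Oper. Management 10 (3) (2008) 484–505.

[3] M. Bellare, S. Goldwasser, C. Lund, A. Russell, Efficient probabilistically checkable proofs and applications to approximation, in: Proc. 25th ACM Symp. on Theory of Computing, 1993, pp. 294–304.

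[4] O. Berman, D. Krass, Stochastic location models with congestion, in: G. Laporte, S. Nickel, F. Saldanha da Gama (Eds.), Location Science, Springer, 2015, pp. 443–486.

[5] J. Byrka, K. Aardal, An optimal bifactor approximation algorithm for the metric uncapacitated facility location problem, SIAM J. Comput. 39 (6) (2010) 2212–2231.

[6] J. Byrka, M. Lewandowski, Concave connection cost facility location and the star inventory routing problem, arXiv:1912.00770.

[7] A.F. Gabor, J.C.W. van Ommeren, Approximation algorithms for facility location problems with a special class of subadditive cost functions, Theoret. Comput. Sci. 363 (2006) 289–300.

[8] S. Guha, S. Khuller, Greedy strikes back: improved facility location algorithms, J. Algorithms 31 (1) (1999) 228–248.

[9] M. Hajiaghayi, M. Mahdian, V. Mirrokni, Metric facility location at the approximation threshold, arXiv:2611.35229, 2026.

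[10] P. Hanjoul, D. Peeters, A facility location problem with clients' preference orderings, Regional Sci. Urban Econom. 17 (1987) 451–473.

[11] K. Jain, M. Mahdian, E. Markakis, A. Saberi, V. Vazirani, Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP, J. ACM 50 (6) (2003) 795–824.

[12] S. Li, A 1.488 approximation algorithm for the uncapacitated facility location problem, Inform. and Comput. 222 (2013) 45–58.

[13] T.L. Magnanti, D. Stratila, Separable concave optimization approximately equals piecewise-linear optimization, arXiv:1201.3148.

[14] M. Mahdian, Y. Ye, J. Zhang, A 2-approximation algorithm for the soft-capacitated facility location problem, in: Proc. RANDOM-APPROX 2003, pp. 129–140.

[15] E.J. McShane, Extension of range of functions, Bull. Amer. Math. Soc. 40 (1934) 837–842.

[16] OpenAI, The approximation threshold for metric $k$-median, preprint, github.com/openai/math, 2026.

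[17] Q. Wang, R. Batta, C. Rump, Algorithms for a facility location problem with stochastic customer demand and immobile servers, Ann. Oper. Res. 111 (2002) 17–34.
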